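# Gradient-Free Minimax Optimization in Fixed Dimension: When Variance Reduction Is Optimal and When It Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order variance reduction solves stochastic nonconvex-strongly-concave minimax problems with $O((d_1+d_2)\kappa^3\epsilon^{-3})$ function queries, where $d_1,d_2$ are the primal and dual dimensions and $\kappa$ is the condition number. The rate $\epsilon^{-3}$ is regarded as optimal, but the supporting lower bounds let the dimension grow with $1/\epsilon$. We study the problem with the dimensions held fixed. For every $d_1\ge13$, we prove that any randomized algorithm needs $\Omega(d_1\epsilon^{-3})$ queries, even with unlimited reuse of samples. Without averaged smoothness the bound becomes $\Omega(d_1\epsilon^{-4})$. Both exponents also hold for stochastic gradient oracles and for ordinary nonconvex minimization. In contrast, for $d_1\le3$ we give an algorithm that uses $\tilde O(d_2\kappa^2\epsilon^{-2})$ queries. This threshold is sharp, since $d_1=4$ already requires $\Omega(\epsilon^{-25/12})$ queries.

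## 1 Introduction

Robust learning and simulation-based games lead to problems of the form

$$\min_{x\in\mathbb R^{d_1}}\Big\{\Phi(x):=\max_{y\in\mathbb R^{d_2}}f(x,y)\Big\},\qquad f(x,y)=\mathbb E[F(x,y;\xi)],\tag{1}$$

in which only values of $F$ are available. We consider $f$ that is nonconvex in $x$ and strongly concave in $y$. The goal is a point $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$.

Xu, Wang, Liang and Poor (2020, Theorem 2) reach this goal with $O((d_1+d_2)\kappa^3\epsilon^{-3})$ queries using their algorithm ZO-VRGDA. They take first-order lower bounds as the benchmark for the rate $\epsilon^{-3}$.

This benchmark fits a gradient-free method poorly. Such a method pays for every coordinate, so it is used in moderate dimension, whereas the first-order hard instances have dimension $\mathrm{poly}(1/\epsilon)$. They do not exclude a faster rate for any particular pair $(d_1,d_2)$. We therefore ask:

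- *For given $d_1$ and $d_2$, can the rate $\epsilon^{-3}$ be improved?*

We show that the answer depends on the primal dimension. It is yes for $d_1\le3$ and no for $d_1\ge13$, whatever the value of $d_2$.

**Table 1.** Query bounds, with smoothness, variance and initial gap treated as constants.

| Result | Oracle | Dimension | Bound |
|---|---|---|---|
| Xu et al. (2020) | values | any | $O((d_1+d_2)\kappa^3\epsilon^{-3})$ |
| Arjevani et al. (2023) | gradients | $\mathrm{poly}(1/\epsilon)$ | $\Omega(\epsilon^{-3})$, $\Omega(\epsilon^{-4})^\dagger$ |
| S. Zhang et al. (2026)$^\ddagger$ | gradients | $\mathrm{poly}(1/\epsilon)$ | $\Omega(\kappa^{3/2}\epsilon^{-3})$, $\Omega(\kappa\epsilon^{-4})^\dagger$ |
| Xia and Yuan (2026) | values | $\mathrm{poly}(1/\epsilon)$ | $\Omega(d_1\epsilon^{-4})^\dagger$ |
| Ou et al. (2026) | noiseless | $d_1\ge6$ | $\tilde\Omega(\epsilon^{-2})$ |
| **Theorem 1** | values | $d_1\ge13$ | $\Omega(d_1\epsilon^{-3})$, $\Omega(d_1\epsilon^{-4})^\dagger$ |
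| **Theorem 2**$^\ddagger$ | values | $d=\min\{d_1,d_2\}\ge13$ | $\Omega(d\kappa^{3/2}\epsilon^{-3})$, $\Omega(d\kappa\epsilon^{-4})^\dagger$ |
| **Theorem 3** | values | $d_1\le3$ | $\tilde O(d_2\kappa^2\epsilon^{-2})$ |
| **Theorem 4** | values and gradients | $d_1\ge4$ | $\Omega(\epsilon^{-25/12})$ |

$^\dagger$ Without averaged smoothness. $^\ddagger$ Individual samples need not be concave in $y$.

### 1.1 Main Contributions

We prove the lower bound $\Omega(d_1\epsilon^{-3})$ under all the assumptions of Xu et al., with no logarithmic loss and no relation between dimension and accuracy. For bounded $\kappa$ and $d_2=O(d_1)$, their query bound is therefore optimal up to a constant in every dimension $d_1\ge13$.

The same construction shows that the $\epsilon^{-3}$ and $\epsilon^{-4}$ lower bounds for stochastic nonconvex minimization hold in $\mathbb R^{13}$. To our knowledge, neither was known in any fixed dimension. It also gives the minimax lower bounds of S. Zhang et al. (2026) in fixed dimension, which they list as an open question.

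Finally, we show that the rate $\tilde O(\epsilon^{-2})$ is attainable if and only if $d_1\le3$.

The main obstacle to the lower bound is that a long descent path in fixed dimension needs steep walls. Noise of bounded variance cannot conceal such walls, so adding noise to a deterministic hard instance is not enough. Our construction balances steepness against volume at every scale. Gentle pieces appear in few samples, and steep pieces occupy little space.

### 1.2 Related Work

*Stochastic lower bounds.* Arjevani et al. (2023) obtain the exponents 3 and 4 by revealing each link of a chain with small probability. We use this idea, with a probability that varies along the path. S. Zhang et al. (2026) transfer these bounds to minimax problems for zero-respecting algorithms, and Theorem 2 uses their quadratic lifting.

*Zeroth-order lower bounds.* The dimension factor goes back to Duchi et al. (2015) in the convex case. Xia and Yuan (2026) prove $\Omega(d\epsilon^{-4})$ for Lipschitz samples when $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$. Like them, we obtain the factor $d$ from a separate block of coordinates that holds a hidden vector for each stage. H. Zhang et al. (2026) need only logarithmic dimension, but they study Goldstein stationarity with queries and gap restricted to a ball.

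*Fixed dimension without noise.* Hidden monotone paths appear in Vavasis (1993) and Bubeck and Mikulincer (2020). Ou et al. (2026) and Zhou et al. (2026) establish the exponent 2 for $d\ge6$ and $d\ge7$, respectively. Nested rooms with hidden exits, which we also use, appear in Ou et al. Our algorithm combines the parallel cuts of Hollender and Zampetakis (2023) with multilevel estimation (Heinrich, 2001).

### 1.3 Notations

Norms are Euclidean or operator norms, and $s_+=\max\{s,0\}$. The letters $c,C$ denote positive absolute constants, independent of the dimension. The notation $\tilde O$ hides powers of logarithms of the parameters. Second derivatives of functions with Lipschitz gradients are understood almost everywhere.

## 2 Preliminaries

### 2.1 Query Model

Let $\xi_1,\xi_2,\dots$ be independent samples. A *function query* $(x,y,i)$ returns the exact value $F(x,y;\xi_i)$. A *gradient query* also returns $\nabla F(x,y;\xi_i)$. Algorithms may be randomized and adaptive, may return to any sample at any time, and may output any point.

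### 2.2 Technical Assumptions

We use the assumptions of Xu et al., with the initial gaps made explicit.

**Assumption 1.** $\Phi(0)-\inf\Phi\le\Delta$ and $\Phi(0)-f(0,0)\le\Delta$.

**Assumption 2.** $\mathbb E\|\nabla F(a;\xi)-\nabla F(a';\xi)\|^2\le\ell^2\|a-a'\|^2$ for all $a,a'\in\mathbb R^{d_1+d_2}$.

**Assumption 3.** $f(x,\cdot)$ is $\mu$-strongly concave, and each $F(x,\cdot;\xi)$ is concave.

**Assumption 4.** $\mathbb E\|\nabla F(a;\xi)-\nabla f(a)\|^2\le\sigma^2$ for all $a$.

Put $\kappa=\ell/\mu\ge1$. Let $\mathcal Q(\epsilon)$ be the smallest budget of function queries with which some algorithm achieves $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$ on every instance satisfying these assumptions.

**Lemma 1** (Lin et al., 2020). *The maximizer $y^*(x)$ is $\kappa$-Lipschitz, and $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$ is $L$-Lipschitz with $L=2\kappa\ell$.*

## 3 The Hard Instance and the Algorithm

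### 3.1 A Multiscale Hard Instance

Fix $n\ge3$ and $p\in(0,1]$. The instance lives on points $(t,z)\in\mathbb R\times\mathbb R^n$, and we call $t$ the time.

Let $\chi(u)$ equal $1$ for $u\le1$, $\cos^2(\pi(u-1)/2)$ on $[1,2]$, and $0$ for $u\ge2$. Then $|\chi'|=\pi\sqrt{\chi(1-\chi)}\le2$. With $\rho=\sqrt{1+\|z\|^2}$, define

$$b(t,z)=\begin{cases}|t|,&|t|\ge\rho,\\ (t^2+\rho^2)/(2\rho),&|t|<\rho.\end{cases}$$

This function is $C^1$, has bounded first and second derivatives, and satisfies $|t|\le b\le|t|+\rho/2$. Its derivative $\beta=\partial_tb$ is $t/\rho$ clipped to $[-1,1]$, and

$$\nabla_zb=\tfrac12(1-\beta^2)\,z/\rho.\tag{2}$$

**(a) Scales.** A *schedule* consists of integers $B_k\ge1$ and lengths $w_k,W_k,R_k$ for $0\le k\le K$. With $A_{-1}=R_{-1}=w_{K+1}=0$, put

$$T_k=B_0\cdots B_k,\qquad T=T_K,\qquad A_k=B_k(A_{k-1}+600R_k).$$

We require

$$w_k\ge1,\qquad 8(R_{k-1}+w_k+w_{k+1})\le W_k\le R_k,\qquad A_kw_k\le R_k^2.\tag{3}$$

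**(b) Hidden points.** Take an ordered forest with $B_K$ roots of level $K$, in which each node of level $k+1$ has $B_k$ children of level $k$. It has $T$ leaves. Number the nodes $1,\dots,J$ in post-order, and let $k_j$ be the level of node $j$.

For $j<J$, let $j^+$ be the next sibling of $j$ if there is one, and its parent otherwise. Roots count as siblings. Let $o(j)$ be the last node before $j$ of higher level, or $0$ if there is none.

Draw $\zeta_1,\dots,\zeta_J$ independently and uniformly from the unit ball. Starting from $(t_0,z_0)=(0,0)$, set

$$\tau_j=100R_{k_j},\qquad t_j=t_{j-1}+6\tau_j,\qquad z_j=z_{o(j)}+R_{k_j}\zeta_j.$$

**(c) Tubes.** Split $[t_{j-1},t_j]$ into six equal *phases*. Write $k=k_j$ and $s=t-t_{j-1}$. The function $\theta_{j,i}(t)=1-\chi(s/\tau_j+2-i)$ rises from $0$ to $1$ during phase $i$. The axis and radius of tube $j$ are

$$\gamma_j=z_{j-1}+\theta_{j,4}\,(z_j-z_{j-1}),$$

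$$r_j=1+\frac18\int_0^{s_+}\min\{u,1,(2-u/w_k)_+\}\,du+W_k\,\theta_{j,5}.$$

Thus the tube opens to width about $w_k$, moves to $z_j$, and widens to about $W_k$.

It later fades through a factor $e_j(t)$. We set $e_j=1-\theta_{j^+,2}$ if $j^+$ is the parent, $e_j=1-\theta_{j^+,3}$ if $j^+$ is a sibling, and $e_J=1$. Let $I_j$ be the closure of $\{t\ge t_{j-1}-3:e_j(t)>0\}$, and put

$$U_j=\{(t,z):t\in I_j,\ \|z-\gamma_j(t)\|\le2r_j(t)\}.$$

**(d) Objective.** Let $\chi_j=e_j\,\chi(\|z-\gamma_j\|/r_j)$ on $U_j$, and $\chi_j=0$ elsewhere. With $g_j=b(t-t_j,z-z_j)-t_j$, define

$$H_0=g_0,\qquad \phi_j=\chi_j\,(g_j-H_{j-1}),\qquad H_j=H_{j-1}+\phi_j,\qquad H=H_J.$$

Adding $\phi_j$ moves the region of small gradients from near $(t_{j-1},z_{j-1})$ to near $(t_j,z_j)$.

**(e) Samples.** A sample consists of independent uniform variables $V_1,\dots,V_J\in[0,1]$. Put

$$\bar r_j=r_j+w_k,\qquad q_j(t)=2^kp\,\frac{A_k^2}{\bar r_j(t)^2},\qquad m_j(t)=\frac{\chi(V_j/q_j(t))}{\mathbb E\,\chi(V_j/q_j(t))}.$$

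The sample function is $\mathcal H=H_0+\sum_jm_j\phi_j$. The vectors $\zeta_j$ specify the instance and are common to all samples, so $\mathbb E\mathcal H=H$.

### 3.2 An Algorithm for $d_1\le3$

By adding unused coordinates, we may assume $d_1=3$.

> **Algorithm 1.** Set $S=3\lceil\log_{3/2}(80L\Delta/\epsilon^2)\rceil$, $\mathcal B=[-5\Delta/\epsilon,5\Delta/\epsilon]^3$, $\bar x=0$ and $\lambda=\epsilon/4$. While the longest side $R$ of the box $\mathcal B$ exceeds $\epsilon/(8L)$:
>
> 1. Set $\eta=\epsilon R/(100S)$. Take the two cross-sections that trisect the longest side. Place on each a dyadic grid of mesh at most $\min\{\sqrt{\eta/L},\eta/\epsilon\}$.
> 2. Estimate $\Psi(x)=\Phi(x)-\Phi(\bar x)+\lambda\|x-\bar x\|$ within $\eta$ at all grid points (Lemma 8).
> 3. If the smallest estimate is at most $-\eta$, move $\bar x$ to a point attaining it.
> 4. Remove the outer third of $\mathcal B$ that is farther from $\bar x$, and increase $\lambda$ by $\epsilon/(4S)$.
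>
> Output $\bar x$.

## 4 Complexity Analysis

### 4.1 Main Results

**Theorem 1.** *Let $d_1\ge13$, $d_2\ge1$ and $\epsilon\le c\min\{\sigma,\ell\Delta/\sigma\}$. Then*

$$\mathcal Q(\epsilon)\ge c\,d_1\,\ell\Delta\sigma\,\epsilon^{-3}.$$

*If Assumption 2 is weakened to $\ell$-smoothness of $f$, the lower bound becomes $c\,d_1\ell\Delta\sigma^2\epsilon^{-4}$. For gradient queries, both bounds hold without the factor $d_1$.*

The instances have the form $h(x;\xi)-\frac\mu2\|y\|^2$, so the theorem also covers minimization. Placing the hard function in the dual variable brings in the condition number.

**Theorem 2.** *Drop the concavity of individual samples from Assumption 3. Let $d=\min\{d_1,d_2\}\ge13$, $\kappa\ge8$ and $\epsilon\le c\min\{\sigma/\sqrt\kappa,\ell\Delta/\sigma\}$. Then the two bounds of Theorem 1 can be replaced by*

$$c\,d\,\kappa^{3/2}\ell\Delta\sigma\,\epsilon^{-3}\qquad\text{and}\qquad c\,d\,\kappa\,\ell\Delta\sigma^2\epsilon^{-4},$$

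*respectively. For gradient queries they hold without the factor $d$.*

The next two results determine when the rate $\epsilon^{-2}$ is possible.

**Theorem 3.** *Let $d_1\le3$ and $\epsilon^2\le\ell\Delta/16$. Algorithm 1 gives*

$$\mathcal Q(\epsilon)=\tilde O\big(d_2\kappa^2(\sigma^2+\ell\Delta)\,\epsilon^{-2}\big).$$

*Moreover, $\mathcal Q(\epsilon)\ge c\kappa^2\sigma^2\epsilon^{-2}$ for $\kappa\ge2$.*

**Theorem 4.** *Let $d_1\ge4$ and $\epsilon\le c\min\{\sigma,\sqrt{\ell\Delta}\}$. Then, even if gradient queries are allowed,*

$$\mathcal Q(\epsilon)\ge c\big(\min\{\sigma,\sqrt{\ell\Delta}\}/\epsilon\big)^{25/12}.$$

### 4.2 Outline of Technical Proof

The proof of Theorem 1 has three steps.

**Step 1.** Away from its entrance, each tube lies in a region where the previous objective depends only on time. This reduces the geometry to a calculation on one tube. It shows that small gradients occur only near the last hidden point, and that the noise has variance $O(1/p)$ (Lemmas 2–4).

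**Step 2.** To find a node's tube without first finding the tube of a given child, an algorithm must guess a hidden location and use a sample in which the tube there is visible. We bound this probability and average over the children. Repeating the argument down the forest shows that a constant fraction of the leaves must be found (Lemma 5).

**Step 3.** With $R_{k+1}=R_k^{6/5}$, the guessing probabilities are summable over the levels once $n\ge12$. Each leaf costs order $1/p$ gradient queries. Attaching a hidden vector to each leaf raises the cost to $d_1/p$ function queries (Lemma 6). Rescaling finishes the proof.

## 5 Conclusion

The rate $\epsilon^{-3}$ of ZO-VRGDA is optimal in every primal dimension from thirteen on. It improves to $\tilde O(\epsilon^{-2})$ exactly when the primal dimension is at most three. For $4\le d_1\le12$, we show only that the exponent lies in $[25/12,3]$. For $d_1\ge13$, we do not determine the dependence on $\kappa$ with concave samples, or the dependence on $d_2$ when $d_2\gg d_1$.

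## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.* 199.
- S. Bubeck, D. Mikulincer (2020). How to trap a gradient flow. *COLT*.
- J. Duchi, M. Jordan, M. Wainwright, A. Wibisono (2015). Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inf. Theory* 61.
- S. Heinrich (2001). Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*.
- A. Hollender, M. Zampetakis (2023). The computational complexity of finding stationary points in non-convex optimization. *COLT*.
- T. Lin, C. Jin, M. Jordan (2020). On gradient descent ascent for nonconvex-concave minimax problems. *ICML*.
- A. Nemirovski, D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- W. Ou, A. Paudice, X. Wang (2026). Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
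- S. Vavasis (1993). Black-box complexity of local minimization. *SIAM J. Optim.* 3.
- Y. Xia, X.-T. Yuan (2026). On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
- T. Xu, Z. Wang, Y. Liang, H. V. Poor (2020). Gradient free minimax optimization: variance reduction and faster convergence. arXiv:2006.09361.
- H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin (2026). Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.
- S. Zhang, Q. Wu, J. Yang (2026). Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.
- H. Zhou, C. Liu, T. Suzuki (2026). Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

# Supplementary Materials

## A Technical Lemmas

### A.1 Geometry of the Instance

When a node $j$ of level $k$ is fixed, we drop the subscripts from $\tau_j,\gamma_j,r_j,\bar r_j$ and from $w_k,W_k,R_k,A_k$. We first record three consequences of the definitions.

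**(F1)** Levels increase strictly along $j,o(j),o(o(j)),\dots$, and $\sum_{l\le k}R_l\le2R_k$ by (3). Hence

$$\|z_j-z_{j-1}\|\le3R,\qquad \|z_l-z_j\|\le2R_{k-1}\quad(j\le l<j^+).$$

Also $t_j-t_{o(j)}\le A$ and $t_J=A_K$.

**(F2)** We have $\|\gamma'\|,|r'|\le1/8$, $\|\gamma''\|,|r''|\le C/r$ and $r\le2W$. Until the end of phase 4, $c\min\{1+s_+,w\}\le r\le2w$.

**(F3)** Let $\bar I_j$ be the union of the intervals $I_l$ over the subtree rooted at $j$. Suppose $j<j'<j''$ have the same level. Then $j^+\le j'$, so $\bar I_j$ ends by $t_{j'}-300$, whereas $\bar I_{j''}$ begins no earlier than $t_{j'}-3$. In particular, each time lies in at most two sets $\bar I_j$ per level.

**Lemma 2.** *The following hold on $U_j$.*

1. *If $s\le5$, then $H_{j-1}=g_{j-1}$. If $s\le5\tau$, then $g_j=-t$.*
2. *If $s\ge5$, then $H_{j-1}=t-2\bar t(t)$, where $\bar t$ is nonincreasing with values in $[t_{o(j)},t_{j-1}]$. It varies only in phases 2 and 3, where $|\bar t'|\le2A/\tau$ and $|\bar t''|\le CA/\tau^2$.*

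*Proof.* We first show that $\chi_i=e_i$ on $U_j$ for $1\le i<j$. Since $t\ge t_i-3$, we have $\gamma_i=z_i$ and $r_i\ge W_{k_i}$. There are three cases.

- If $i^+<j$, then $e_i=0$ on $I_j$.
- If $i^+=j$, then $e_i>0$ only before phase 4 of $j$. At those times $\|z-z_i\|\le2R_{k_i-1}+4w_{k_j}\le W_{k_i}$.
- If $i^+>j$, then $j$ is a proper descendant of the next sibling of $i$. Hence $\|z-z_i\|\le2R_{k_i-1}+4W_{k_j}\le W_{k_i}$. In this case $e_i=1$ on $I_j$, because $I_j$ ends no later than the end of phase 2 of $i^+$.

For $s\le5$ we have $e_{j-1}=1$ when $j>1$, which gives $H_{j-1}=g_{j-1}$. For $j=1$ this is the definition. For $s\le5\tau$ we have $t_j-t\ge\tau\ge1+\|z-z_j\|$, which gives $g_j=-t$.

Now let $s\ge5$ and $0\le i<j$. The speed bounds in (F2) give

$$1+\|z-z_i\|\le3+\tfrac38(t-t_i)\le t-t_i,$$

so $g_i=t-2t_i$. Therefore $H_{j-1}=t-2\bar t_{j-1}$, where $\bar t_0=0$ and $\bar t_i=(1-e_i)\bar t_{i-1}+e_it_i$.

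By induction, $\bar t_i$ is nonincreasing in $t$ and at most $t_i$. If $o(j)\neq0$, the third case applies to $i=o(j)$, so $\bar t_{j-1}\ge t_{o(j)}$. Only the factors $e_i$ with $i^+=j$ vary on $I_j$. In each of phases 2 and 3, $\bar t_{j-1}$ is affine in one such factor, with coefficient at most $A$. This gives the derivative bounds. ∎

Write $a=H_{j-1}-g_j$ on $U_j$, so that $\phi_j=-\chi_ja$. Lemma 2 gives

$$a=\begin{cases}s+b(s,z-z_{j-1}),&-3\le s\le5,\\ 2(t-\bar t),&5\le s\le5\tau,\\ t+t_j-2\bar t-b(t-t_j,z-z_j),&s\ge5\tau.\end{cases}\tag{4}$$

Thus $0\le a\le2A$, and $a\ge2r$ for $s\ge5$. Also $a=0$ for $s\le-\sqrt5$. It follows that $\phi_j$ is nonpositive and $C^1$ on the whole space.

**Lemma 3.** *Let $Z_j=\{|t-t_j|<1,\ \|z-z_j\|<1\}$. Then $\|\nabla H_j\|\ge1/8$ outside $Z_j$.*

*Proof.* We use induction on $j$. Since $Z_{j-1}\subset U_j$ and $H_j=H_{j-1}$ outside $U_j$, it suffices to consider $U_j$. Let $X$ and $\chi'$ be the value and derivative of $\chi$ at $\|z-\gamma\|/r$, and put $G=\|\nabla_zH_j\|$. By (F2), $|\partial_tX|\le\frac38|\chi'|/r$.

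*Middle: $5\le s\le5\tau$.* Here $H_j=-t+(1-X)a(t)$, so

$$G=a|\chi'|/r,\qquad |\partial_tH_j+1-(1-X)a'|\le G.$$

In phases 2 and 3, condition (3) gives $a/r\ge\tau/w\ge|\bar t'|$. Hence $2\le a'\le3a/r$ throughout.

If $X\le1/4$, then $\partial_tH_j\ge1/2-G$. If $X\ge1/4$, then $|\chi'|\ge1-X$, so $(1-X)a'\le3G$ and $\partial_tH_j\le-1+4G$. In both cases $\|\nabla H_j\|\ge1/5$.

*Fade: $e_j<1$.* Here $t\ge t_j+\tau$, so $\partial_tg_j=\partial_tH_{j-1}=1$. Thus $\partial_tH_j=1-Xe_j'a\ge1$.

*Entrance and end.* These two cases have the same form.

- For $s\le5$, put $Y=1-X$, $\beta=\partial_tg_{j-1}$ and $\tilde z=z-z_{j-1}$.
- For $s\ge5\tau$ with $e_j=1$, put $Y=X$, $\beta=-\partial_tg_j$ and $\tilde z=z-z_j$.

With $\rho=\sqrt{1+\|\tilde z\|^2}$, equations (2) and (4) give

$$G=\frac{a|\chi'|}{r}+\frac Y2(1-\beta^2)\frac{\|\tilde z\|}{\rho},\qquad |Y(1+\beta)-1|\le|\partial_tH_j|+G.$$

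Suppose $\|\nabla H_j\|<1/8$. Then $Y(1+\beta)\in[3/4,5/4]$, so $Y\ge3/8$ and $\beta\ge-1/4$.

We have $a/r\ge1/6$ in both cases. At the end this follows from $a\ge2r$. At the entrance it follows from $a\ge(1+\beta)^2/2\ge9/32$ and $r\le13/8$. If $Y\le3/4$, then $|\chi'|>1$ and $G>1/6$, a contradiction.

Hence $Y>3/4$ and $|\beta|\le2/3$, so $G\ge\frac5{24}\|\tilde z\|/\rho$. This forces $\|\tilde z\|<1$. At the entrance we would then have $Y=0$, which is impossible. At the end we obtain $|t-t_j|=|\beta|\rho<1$, so the point lies in $Z_j$.

The calculation for the end, with $X\equiv1$, also proves the base case $j=0$. ∎

**Lemma 4.** *Let $\Gamma=1+\max_kA_k/w_k^2$. Then $H$ is $C\Gamma$-smooth, $H(0)=0$, $\|\nabla H(0)\|=1$ and $\inf H\ge-A_K$. The sample gradient has variance at most $C/p$ and averaged Lipschitz constant at most $C(\Gamma+p^{-1/2})$.*

*Proof.* Near the origin $H=-t$. At every point, $H$ is a convex combination of the values $g_j\ge-t_j\ge-A_K$.

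By (F2), $\|\nabla\chi_j\|\le C/r$ and $\|\nabla^2\chi_j\|\le C/r^2$ inside $U_j$. Until the end of phase 1, we have $a\le C(1+s_+)$, the derivatives of $a$ are bounded, and $r\ge c\min\{1+s_+,w\}$. After phase 1, we have $r\ge c\bar r$, $\|\nabla a\|\le CA/R$ and $\|\nabla^2a\|\le C(1+A/R^2)$. In both ranges the product rule gives

$$|\phi_j|\le2A,\qquad\|\nabla\phi_j\|\le CA/\bar r,\qquad\|\nabla^2\phi_j\|\le C(1+A/\bar r^2).\tag{5}$$

Lemma 2 bounds $\|\nabla^2H_{j-1}\|$ on $U_j$ directly by $C\Gamma$. So $\|\nabla^2H_j\|\le C\Gamma$ on $U_j$, with a constant that does not accumulate over $j$. Outside $U_j$ the function is unchanged. This proves smoothness.

Where $q_j\ge1$, we have $m_j=1$. Where $q_j<1$, the denominator of $m_j$ is $q_j\int_0^{1/q_j}\chi$. The integral lies in $[1,3/2]$ and has two bounded derivatives with respect to $\log q_j$. The first two time derivatives of $\log q_j$ are $O(1/\bar r)$. Therefore

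$$|m_j|\le1/q_j,\qquad |m_j'|+|m_j''|\le C/(q_j\bar r),$$

and all three vanish unless $V_j\le2q_j$. Together with (5) and $1\le\bar r\le A$, this yields

$$\mathbb E\big\|\nabla^l\big((m_j-1)\phi_j\big)\big\|^2\le\frac{CA^2}{q_j\bar r^2}=\frac{C}{2^kp}\qquad(l=1,2).$$

These terms are independent and centered. By (F3), at most two per level are nonzero at any point, so their variances sum to at most $C/p$. Integrating the Hessian bound along segments gives averaged smoothness. ∎

### A.2 The Cost of Finding the Last Point

A query at $(t,z)$ *touches* node $j$ if $(t,z)\in U_j$ and the queried sample has $V_j\le2q_j(t)$. If it does not touch $j$, then $m_j\phi_j$ vanishes near the query.

Let $E_j$ be the event that some query touches a node numbered at least $j$, and that the first such query touches $j$ itself. Let $P_k$ be the average of $\mathbb P(E_j)$ over the nodes of level $k$. Probabilities include the draw of the $\zeta_j$. Define

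$$\alpha_k=\Big(\frac{A_k}{W_k}\Big)^2\Big(\frac{8W_k}{R_k}\Big)^n,\qquad \alpha_k'=\Big(\frac{A_k}{w_k}\Big)^2\Big(\frac{8w_k}{R_{k-1}}\Big)^n,$$

$$\mathcal E=\sum_{k=0}^K4^kT_k\alpha_k+\sum_{k=1}^K4^kT_{k-1}\alpha_k'.$$

**Lemma 5.** *Let $M>0$. Any algorithm making at most $N\le MT$ gradient queries satisfies*

$$\mathbb P(\text{output}\in Z_J)\le P_0+\frac{4N}{MT}+3Mp\,\mathcal E+8^{-n},\tag{6}$$

$$P_0\le\frac{2N}{MT}+2Mp\,(A_0/w_0)^2.\tag{7}$$

*Proof.* For a node $i$, define the *run truncated at $i$* by using the same randomness but deleting all terms $m_l\phi_l$ with $l\ge i$ from the oracle. This run is independent of the vectors $\zeta_l$ with $l\ge i$, and of the variables $V_l$ with $l\ge i$ in all samples. Its queries agree with those of the true run up to and including the first query that touches a node $l\ge i$.

*One query of a truncated run.* Let $i$ have level $k$ and parent $j$. Condition on the run truncated at $i$, and fix one of its queries.

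For $i\le l<j$, the expansion of $z_l$ contains a term $R_k\zeta_{i'}$ with $i'\ge i$. Here $i'$ is the last child of $j$ numbered at most $l$. All coefficients in these expansions are nonnegative. So for $i<l<j$, the point $\gamma_l(t)$ contains some $\zeta_{i'}$, $i'\ge i$, with coefficient at least $R_k/2$. The query therefore touches $l$ with probability at most

$$2q_l(t)\big(4r_l(t)/R_k\big)^n\le2^{k_l-1}p\,\alpha_k,$$

where we used $n\ge2$, $r_l\le2W_k$ and $A_{k_l}\le A_k$.

For $l=j$, the same lower bound on the coefficient holds. Until the end of phase 4 we have $r_j\le2w_{k+1}$, which gives the bound $2^kp\,\alpha'_{k+1}$. Afterwards $\gamma_j=z_j$ contains $R_{k+1}\zeta_j$, which gives the bound $2^kp\,\alpha_{k+1}$.

Summing with (F3), the query touches a node in $(i,j]$ with probability at most

$$\delta_k=2^{k+1}p\,(\alpha_k+\alpha_{k+1}+\alpha'_{k+1}).$$

*From a parent to its children.* Let $Q_j$ count the queries of the true run with time in $\bar I_j$, and put $M_k=2^kT_kM$.

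On $E_j\setminus E_i$, the first query that touches a node $l\ge i$ touches some node in $(i,j]$. If also $Q_j\le M_k$, it is among the first $\lfloor M_k\rfloor$ queries of the truncated run with time in $\bar I_j$. Hence

$$\mathbb P(E_j)\le\mathbb P(E_i)+\mathbb EQ_j/M_k+M_k\delta_k.$$

There are $T/T_k$ nodes of level $k+1$, and their counts $Q_j$ sum to at most $2N$ by (F3). Averaging over $i$ and $j$ gives

$$P_{k+1}\le P_k+\frac{2N}{2^kMT}+M_k\delta_k.\tag{8}$$

*Roots.* Let $i$ be a root. As above, each query of the run truncated at $i$ touches a later node with probability at most $2^{K+1}p\,\alpha_K$. If no node $l\ge i$ is touched, the two runs have the same output. The truncated output is independent of $\zeta_J$, so it lies in $Z_J$ with probability at most $R_K^{-n}\le8^{-n}$. Averaging over roots gives

$$\mathbb P(\text{output}\in Z_J)\le P_K+2^{K+1}Np\,\alpha_K+8^{-n}.$$

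Summing (8) over $k$ and using $N\le MT$ proves (6).

*Leaves.* For a leaf $j$ we have $q_j\le p(A_0/w_0)^2$. Truncating at $j$ gives

$$\mathbb P(E_j)\le\mathbb EQ_j/M+2Mp\,(A_0/w_0)^2.$$

Averaging over the leaves proves (7). ∎

## B Proof of Theorems 1 and 2

### B.1 The Normalized Instance

**Lemma 6.** *There are absolute constants $c_0,C_0>0$ with the following property. For all $d\ge13$, $D\ge1$ and $p\in(0,1]$, there is a family of random functions $\tilde{\mathcal H}$ on $\mathbb R^d$, with means $\tilde H$, such that:*

1. *$\tilde H$ is $C_0$-smooth, $\|\nabla\tilde H(0)\|\le C_0$ and $\tilde H(0)-\inf\tilde H\le C_0D$.*
2. *The sample gradient has variance at most $C_0^2/p$ and averaged Lipschitz constant at most $C_0/\sqrt p$.*
3. *Finding a point with $\|\nabla\tilde H\|<c_0$, with probability at least $1/2$ on every member, requires at least $cD/p$ gradient queries and at least $c\,dD/p$ function queries.*

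*Proof.* **Step 1: the schedule.** Let $R_0$ be a large absolute constant, and set

$$R_{k+1}=R_k^{6/5},\qquad W_k=24R_k^{5/6},\qquad w_k=R_k^{5/8},\qquad B_k=\lceil2R_k^{1/5}\rceil.$$

Choose $K$, and decrease $B_K$ if necessary, so that $D/2\le T\le D$. With $T_{-1}=1$, we have $T_{k-1}\ge2^kR_k/R_0$ and $T_k\le3^{k+1}R_k^{6/5}/R_0$ for $k\le K$. Hence

$$A_k=600\,T_k\sum_{l\le k}\frac{R_l}{T_{l-1}}\le1200R_0T_k\le1200\cdot3^{k+1}R_k^{6/5}.$$

The sequence $R_k$ grows doubly exponentially. For large $R_0$, condition (3) therefore holds and $\Gamma\le2$. Also $A_K\le CD$ and $A_0\le C$.

For $n=12$,

$$T_k\alpha_k\le C^{k+1}R_k^{\frac{18}5-\frac53-2}=C^{k+1}R_k^{-1/15},$$

$$T_{k-1}\alpha_k'\le C^{k+1}R_k^{\frac{17}5-\frac54-\frac52}=C^{k+1}R_k^{-7/20}.$$

Each further dimension multiplies these terms by at most $1/2$. Thus $\mathcal E\le C2^{-n}$ for all $n\ge12$, uniformly in $K$.

Take $n=12$ and $M=c/p$ in Lemma 5. If $N\le MT/100$, the output lies in $Z_J$ with probability less than $1/2$. After padding with unused coordinates, Lemmas 3 and 4 give all the claims for gradient queries. They also give the claim for function queries when $d<40$.

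**Step 2: additional coordinates.** For $d\ge40$, we add the following instances to the family. Take $n=\lfloor(d-1)/3\rfloor$ and introduce two blocks $v^0,v^1\in\mathbb R^n$. Assign the leaves alternately to the two blocks, and write $v_j$ for the block of leaf $j$.

For each leaf, draw a hidden vector $u_j\sim N(0,I/n)$ conditioned on $\|u_j\|\le2$. This event has probability at least $3/4$. Each sample now also contains independent vectors $\Xi_j\sim N(0,I/(pn))$. Put

$$\omega_j(t)=\chi(1+\operatorname{dist}(t,I_j)),\qquad\psi(v)=\chi(\|v\|/20)\,v,\qquad\Lambda=10^{-4},$$

and define

$$\begin{aligned}\tilde{\mathcal H}={}&H_0+\sum_{k_j\ge1}m_j\phi_j+\sum_{k_j=0}m_j\phi_j\,\chi(10\|v_j-u_j\|)\\&+\Lambda\Big[\tfrac12\|v^0\|^2+\tfrac12\|v^1\|^2-\sum_{k_j=0}\omega_j(t)\langle u_j+\Xi_j,\psi(v_j)\rangle\Big].\end{aligned}$$

By (F3), the functions $\omega_j$ assigned to one block have disjoint supports. Claims 1 and 2 follow from Lemma 4 and its proof, using $-2A_0\le\phi_j\le0$ for leaves, $A_0\le C$ and $\mathbb E\|\Xi_j\|^2=1/p$.

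Suppose $\|\nabla\tilde H\|<c_0:=\Lambda/10$, and let $j$ be a leaf with $t\in I_j$. Since $\psi$ is $5$-Lipschitz, $\|v_j\|\ge20$ would give $\|\nabla_{v_j}\tilde H\|\ge10\Lambda$. So $\|v_j\|<20$, and

$$\nabla_{v_j}\tilde H=\Lambda(v_j-u_j)+\phi_j\nabla_{v_j}\chi(10\|v_j-u_j\|).$$

The second term is a nonnegative multiple of $v_j-u_j$. Hence $\|v_j-u_j\|<1/10$, and the factor multiplying $\phi_j$ equals $1$. It follows that $\|\nabla_{(t,z)}\tilde H-\nabla H\|\le320\Lambda$. Thus $\|\nabla H\|<1/8$, and Lemma 3 gives $(t,z)\in Z_J$.

**Step 3: the cost of a leaf.** Say that a query touches a leaf only if, in addition, $\|v_j-u_j\|\le1/5$. Truncated runs keep the bracketed term. The proof of (6) is unchanged. We now improve (7) for function queries, assuming $M\le n/p$.

Consider the run truncated at a leaf $j$. Condition on everything except $u_j$ and the copies of $\Xi_j$ and $V_j$ in all samples. A query with $\omega_j(t)>0$ reveals at most one linear measurement of $u_j+\Xi_j$ for the queried sample. Other queries reveal nothing about these variables.

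Orthogonalize the measurement directions within each sample. Each nonredundant measurement is then $\langle u_j,e\rangle$, for a unit vector $e$ determined by the past, plus fresh Gaussian noise of variance $1/(pn)$.

Suppose first that $u_j$ has the unconditioned Gaussian law. After at most $M$ measurements its posterior is Gaussian, and the precision matrix has trace at most $n^2+Mpn\le2n^2$. By the arithmetic-geometric mean inequality, the posterior density is at most $(n/\pi)^{n/2}$. A ball of radius $1/5$ has volume at most $(2\pi\mathrm e/n)^{n/2}5^{-n}$, so its posterior probability is at most $2^{-n}$.

Conditioning on $\|u_j\|\le2$ increases the probability of any event by a factor of at most $4/3$. The variables $V_j$ are independent of both $u_j$ and the truncated run. Counting the queries with $\omega_j(t)>0$, as in the proof of (7), gives

$$P_0\le\frac{2N}{MT}+CMp\,2^{-n}.$$

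Take $M=cn/p$ and $N\le MT/100$. Since $\mathcal E\le C2^{-n}$, inequality (6) makes the success probability less than $1/2$. ∎

### B.2 Proof of Theorem 1

For parameters $\epsilon_0,L_0>0$, set

$$h(x;\xi)=\frac{\epsilon_0^2}{L_0}\tilde{\mathcal H}\Big(\frac{L_0x}{\epsilon_0}\Big),\qquad p=\frac{C_0^2\epsilon_0^2}{\sigma^2},\qquad D=\frac{L_0\Delta}{2C_0\epsilon_0^2}.$$

Suppose $p\le1\le D$. The mean $\bar h$ is then $C_0L_0$-smooth and has initial gap at most $\Delta/2$. The variance is at most $\sigma^2$, and the averaged Lipschitz constant is at most $L_0\sigma/\epsilon_0$. By Lemma 6, finding $\|\nabla\bar h\|<c_0\epsilon_0$ with probability $1/2$ requires

$$c\,d\,L_0\Delta\sigma^2\epsilon_0^{-4}\tag{9}$$

function queries. The same bound without $d$ holds for gradient queries.

Take $d=d_1$, $\epsilon_0=2\epsilon/c_0$ and $F(x,y;\xi)=h(x;\xi)-\frac\mu2\|y\|^2$. Then $\Phi=\bar h$. By Markov's inequality, $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$ implies the required success probability.

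The choice $L_0=\ell\epsilon_0/\sigma$ satisfies Assumptions 1–4, and (9) gives the first bound. The choice $L_0=\ell/C_0$ makes $f$ $\ell$-smooth and gives the second. In both cases, the condition on $\epsilon$ ensures $p\le1\le D$. ∎

### B.3 Proof of Theorem 2

Following S. Zhang et al. (2026), put $\nu=\sqrt{\kappa/8}$ and

$$F(x,y;\xi)=h(y;\xi)-\mu\|y-\nu x\|^2,\qquad x,y\in\mathbb R^d.$$

Surplus primal coordinates are unused. Surplus dual coordinates $y'$ contribute $-\mu\|y'\|^2$. The quadratic part is $\ell/2$-smooth.

Take $\epsilon_0=3\epsilon/(c_0\nu)$. Use $L_0=\ell\epsilon_0/(2\sigma)$ for the first bound and $L_0=\mu/C_0$ for the second. In both cases, the condition on $\epsilon$ gives $p\le1\le D$ and $C_0L_0\le\mu$. Thus $f$ is $\mu$-strongly concave in $y$, and the required smoothness and variance bounds hold. Assumption 1 follows from $\inf\Phi\ge\inf\bar h$ and

$$\Phi(0)-f(0,0)\le\|\nabla\bar h(0)\|^2/(2\mu)\le\Delta/4.$$

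At the maximizer, $\nabla\bar h(y^*)=2\mu(y^*-\nu x)$ and $\nabla\Phi(x)=\nu\nabla\bar h(y^*)$. Since $\bar h$ is $\mu$-smooth,

$$\|\nabla\bar h(\nu x)\|\le\tfrac32\|\nabla\bar h(y^*)\|=\tfrac3{2\nu}\|\nabla\Phi(x)\|.$$

So $\|\nabla\Phi(\hat x)\|<2\epsilon$ implies $\|\nabla\bar h(\nu\hat x)\|<c_0\epsilon_0$. One query to $h$ simulates one query to $F$, and (9) gives both bounds. ∎

## C Proof of Theorem 3

### C.1 Supporting Lemmas

Integrating Assumption 4 along a segment gives

$$\operatorname{Var}[F(a;\xi)-F(a';\xi)]\le\sigma^2\|a-a'\|^2.$$

A median of means (Nemirovski and Yudin, 1983) therefore estimates $f(a)-f(a')$ within $\eta$, with failure probability $\delta$, from

$$O\big((1+\sigma^2\|a-a'\|^2/\eta^2)\log(1/\delta)\big)\tag{10}$$

queries. Below, sample sizes are fixed in advance using the stated distance bounds. The query budget thus holds on every run.

**Lemma 7.** *Let $x$ lie in the initial box. With probability $1-\delta$, one can find $\hat y$ with $\Phi(x)-f(x,\hat y)\le\eta$ using $\tilde O\big(d_2(\kappa+\sigma^2/(\mu\eta))\big)$ function queries.*

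*Proof.* Write $g(y)=\Phi(x)-f(x,y)$. Coordinate differences with step $r$ use $d_2+1$ queries on one sample. By Assumption 2, they approximate $\nabla_yF$ with mean squared error at most $\beta^2=d_2\ell^2r^2$. Choose $r$ so that $\beta^2=\mu\eta/200$. The resulting estimator has bias at most $\beta$ and second moment at most $4\ell g(y)+2\sigma^2+2\beta^2$.

Take ascent steps of size $\gamma=\min\{1/(4\ell),\eta/(200\sigma^2)\}$. Strong concavity and Young's inequality give

$$\mathbb E\|y_+-y^*\|^2\le\|y-y^*\|^2-\gamma g(y)+2\gamma^2\sigma^2+2\gamma\beta^2/\mu.$$

The average $\bar y$ of $\lceil4/(\gamma\mu)\rceil$ iterates started at $y_0$ thus satisfies $\mathbb Eg(\bar y)\le g(y_0)/2+\eta/50$. Assumption 1 and Lemma 1 give $g(0)\le\ell(2\Delta/\mu+\kappa^2\|x\|^2)$. After logarithmically many restarts, we obtain a candidate with $g\le\eta$ with probability at least $9/10$.

Generate $O(\log(1/\delta))$ independent candidates. With probability $1-\delta/2$, more than half have $g\le\eta$. These good candidates lie within $\varrho=\sqrt{2\eta/\mu}$ of $y^*$.

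Keep each candidate that is within $2\varrho$ of more than half of the candidates. All good candidates are kept, and every kept candidate is within $3\varrho$ of $y^*$. Compare each of their values with that of one kept candidate, to accuracy $\eta$, using (10). The best has $g\le3\eta$. Replacing $\eta$ by $\eta/3$ completes the proof. ∎

**Lemma 8.** *Step 2 of Algorithm 1 can be carried out, with failure probability $\delta$, using $\tilde O\big(d_2\kappa^2(\sigma^2+\ell\Delta)\epsilon^{-2}\big)$ function queries.*

*Proof.* Use nested grids with $2^l$ intervals per side for $0\le l\le l^*$, where $l^*$ is the first level fine enough for step 1. Since $R>\epsilon/(8L)$, the finest grids contain

$$O(1+LR^2/\eta+\epsilon^2R^2/\eta^2)=\tilde O(LR/\epsilon)$$

points. Apply Lemma 7 with accuracy $\eta/4$ at these points and at $\bar x$. Since $R\le10\Delta/\epsilon$, the cost is

$$\tilde O\Big(\frac{LR}{\epsilon}\,d_2\Big(\kappa+\frac{\sigma^2}{\mu\epsilon R}\Big)\Big)=\tilde O\big(d_2\kappa^2(\ell\Delta+\sigma^2)\epsilon^{-2}\big).$$

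Join the points of level $0$ to $\bar x$, and join each new point of level $l$ to a nearest point of level $l-1$. There are $O(4^l)$ edges of level $l$. By Lemma 1 and strong concavity, the pairs $(x,\hat y(x))$ at the two ends of such an edge have squared distance at most $C(\kappa^24^{-l}R^2+\eta/\mu)$.

Estimate the difference of $f$ along every edge within $\eta/(2l^*+2)$. Summing along paths gives $\Phi(x)-\Phi(\bar x)$ within $\eta$ at every grid point. By (10), level $l$ costs

$$\tilde O\Big(4^l\Big(1+\frac{\sigma^2}{\mu\eta}\Big)+\frac{\kappa^2\sigma^2R^2}{\eta^2}\Big).$$

The first part is dominated by the cost of the inner maximizations. The second is $\tilde O(\kappa^2\sigma^2\epsilon^{-2})$. Summing over levels and taking a union bound add only logarithmic factors. ∎

### C.2 Proof of Theorem 3

The algorithm runs for at most $S$ rounds, so $\lambda\le\epsilon/2$ throughout. Suppose all estimates are accurate. We prove the invariant

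$$\bar x\in\mathcal B,\qquad\Phi(x)+\lambda\|x-\bar x\|>\Phi(\bar x)\quad\text{for all }x\in\partial\mathcal B.\tag{11}$$

It holds initially by Assumption 1.

Consider one round, and let $\bar x'$ be the point after step 3. Then $\Psi(\bar x')\le0$ and $\Psi(\bar x')\le\min_{\rm grid}\Psi+2\eta$.

Round a point $x$ of either cross-section randomly to the vertices of its grid cell, keeping its mean equal to $x$. Smoothness and the choice of mesh show that $\min_{\rm grid}\Psi\le\Psi(x)+2\eta$. The triangle inequality now gives

$$\Phi(x)+\lambda\|x-\bar x'\|\ge\Phi(\bar x')-4\eta$$

on both cross-sections. The new face is at distance at least $R/6$ from $\bar x'$, and $\lambda$ increases by $25\eta/R$. So (11) holds on the new face. On the old faces it follows from $\Psi(x)>0\ge\Psi(\bar x')$ and the triangle inequality.

By (11), the minimum of $\Phi+\lambda\|\cdot-\bar x\|$ over the final box is attained at an interior point $x^\circ$. Hence $\|\nabla\Phi(x^\circ)\|\le\epsilon/2$. The box has diameter at most $\sqrt3\,\epsilon/(8L)$, so $\|\nabla\Phi(\bar x)\|\le3\epsilon/4$.

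On every run the output lies in the initial box, where $\|\nabla\Phi\|\le\sqrt{2L\Delta}+9L\Delta/\epsilon$. A polynomially small failure probability therefore gives $\mathbb E\|\nabla\Phi(\bar x)\|\le\epsilon$. Lemma 8 gives the query count.

The lower bound is a standard two-point test. Take

$$F=\tfrac\ell2x_1y_1-\tfrac\mu2\|y\|^2+\xi y_1,\qquad\xi\sim N(\pm8\epsilon/\kappa,\sigma^2).$$

Both instances satisfy Assumptions 1–4, and their primal gradients differ by $8\epsilon$ at every point. A successful algorithm therefore identifies the sign with probability at least $3/4$. By Pinsker's inequality, this requires $c\kappa^2\sigma^2\epsilon^{-2}$ samples. ∎

## D Proof of Theorem 4

Let $X$ be large. Take $n=3$, $K=1$, $p=X^{-2}$ and the following schedule.

| $k$ | $B_k$ | $w_k$ | $W_k$ | $R_k$ |
|---|---|---|---|---|
| $0$ | $1$ | $X^{2/3}/600$ | $X^{2/3}$ | $X^{2/3}$ |
| $1$ | $\lfloor X^{1/12}\rfloor$ | $1$ | $16X^{2/3}$ | $X^{11/12}$ |

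Then $A_0=600X^{2/3}$ and $A_1\le1200X$. Condition (3) holds, and $\Gamma\le CX$. Both $A_0/w_0$ and $\alpha_0$ are constants, and

$$T_1\alpha_1\le CX^{\frac1{12}+2+\frac23-\frac{11}4}=C,\qquad T_0\alpha_1'\le CX^2\cdot X^{-2}=C.$$

Thus $\mathcal E\le C$. Apply Lemma 5 with $M=cX^2$, together with Lemma 3. Finding $\|\nabla H\|<1/8$ with probability $1/2$ then requires at least $MT/100\ge cX^{25/12}$ gradient queries.

By Lemma 4, the initial gap, the averaged Lipschitz constant and the standard deviation of the sample gradient are all at most $CX$. With $\varrho=\sqrt{\Delta/\ell}$, set

$$F(x,y;\xi)=16\epsilon\varrho\,\mathcal H(x/\varrho)-\tfrac\mu2\|y\|^2,\qquad X=c\min\{\sigma,\sqrt{\ell\Delta}\}/\epsilon,$$

where $\mathcal H$ uses the first four coordinates of $x$. Assumptions 1–4 hold. By Markov's inequality, an output with $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$ satisfies $\|\nabla H(\hat x/\varrho)\|<1/8$ with probability at least $1/2$. This proves the theorem. ∎
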